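# Limit Laws for Empirical Solutions of Convex Programs with Probabilistic Constraints

Claude

*Autonomous unpublished manuscript*

2020 Mathematics Subject Classification. 90C15, 90C31, 60F05.

Keywords. probabilistic constraints, empirical approximation, non-unique solutions, r-concave measures, arcsine law, lower semicontinuity.

**Abstract**

We determine which solutions of a convex program with a probabilistic constraint are selected when its $r$-concave measure is replaced by an empirical one. We assume a Slater point, a nonempty bounded solution set and a binding constraint. Call two solutions equivalent if they are safe for the same outcomes, up to a null set. The empirical solutions concentrate at one random equivalence class, the maximizer of a stationary Gaussian field, whose maximum gives the limit law of the optimal value. If there are several classes, then almost surely no sequence of empirical solutions converges. If the classes form a segment and the probability level $p$ satisfies $(1-r)(1-p)\le 1/4$, the selected class follows the arcsine law up to an error of $(1-r)(1-p)$. No smoothness or entropy condition is needed, and the random variable may take values in a separable Banach space. For nondegenerate, weakly analytic data in finite dimension, with random right-hand side or bounded safe sets, we also characterize lower semicontinuity and almost sure convergence of the solution sets.

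## 1 Introduction

A decision $x$ that is taken before a random variable $\xi$ is observed can be described by its *safe set* $H(x)$, the set of outcomes it can cope with. Requiring this set to have probability at least $p\in(0,1)$ leads to the problem

$$(P)\qquad \min\{g(x)\mid x\in X,\ \mu(H(x))\ge p\}.$$

Here $\mu$ is the law of $\xi$ on a separable Banach space $E$. We write $S$ for the solution set and $\varphi(\mu)$ for the optimal value, and we always suppose:

$$g:\mathbb R^m\to\mathbb R\text{ is convex.}\tag{1}$$
$$X\subseteq\mathbb R^m\text{ is closed and convex.}\tag{2}$$
$$H:\mathbb R^m\rightrightarrows E\text{ has closed graph and convex preimages }H^{-1}(z).\tag{3}$$

We speak of the *convex model* if in addition:

$$H\text{ has convex graph, and }\mu\text{ is }r\text{-concave for some }r\in(-\infty,0).\tag{4}$$
$$S\text{ is nonempty and bounded.}\tag{5}$$
$$\mu(H(\hat x))>p\text{ for some }\hat x\in X.\tag{6}$$
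$$g(\check x)<\varphi(\mu)\text{ and }\mu(H(\check x))>0\text{ for some }\check x\in X.\tag{7}$$

For $E=\mathbb R^s$, conditions (1)–(6) are those of Henrion [11]. Condition (7) says that the constraint is binding, that is, lowering $p$ would lower the cost.

In practice $\mu$ is often replaced by the empirical measure $\mu_n$ of an independent sample $\xi_1,\dots,\xi_n$. Henrion asks whether the resulting solutions converge to a solution of $(P)$. Building on [18], he proves upper semicontinuity of the solution set with respect to a discrepancy of measures. This says that perturbed solutions approach $S$, but not where in $S$ they go. He obtains lower semicontinuity for random right-hand sides under a strict convexity condition on the distribution function, and Hölder estimates hold under strong convexity [12]. His Example 4.5 shows that a specially designed perturbation can collapse a segment of solutions to a point. This leaves open what sampling does in such a case, and which conditions are necessary for stability.

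We answer the first question in the convex model, and the second for weakly analytic data. Call two solutions *equivalent* if their safe sets differ by a $\mu$-null set.

- The empirical solutions concentrate at one random class, the maximizer of a Gaussian process on $S$. Almost every sample path returns arbitrarily close to every class, so convergence is impossible if there is more than one (Theorem 3.1). The same holds for an arbitrary measure under (1)–(3), if $X$ is compact, at almost every level where the optimal value has a positive derivative.
- In the convex model the classes form a convex set, on which the process is stationary. If this set is a segment and $(1-r)(1-p)$ is small, the limit law is close to the arcsine law, whatever the program (Theorem 4.1).
- Under the additional assumptions of Section 5, the empirical solution sets converge almost surely exactly when there is one class. Lower semicontinuity under all perturbations holds exactly when $H$ is constant on $S$ (Theorem 5.1).

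Limit laws for optimal values are known when the empirical process satisfies a functional central limit theorem. See Shapiro [19] and, for set functions, Einmahl and Mason [9] and Polonik [16]. In the convex model this hypothesis can fail, and in infinite dimension even the uniform law of large numbers can fail (Example 6.4). The scenario theory of Calafiore, Campi and Garatti [5], [6], [7] needs no such hypothesis. At a fixed level it yields error bounds of order $\sqrt{m\log n/n}$, but no limit law. Gaussian approximations for validating solutions on a second sample are given in [15], and limit laws for linear programs with several solutions in [14].

Our approach rests on Lemma 2.3. The family of all safe sets may be very large, but the nearly optimal ones always have polynomial covering numbers.

## 2 Preliminaries

### 2.1 r-concave measures and safe sets

For $r<0$, we use $r$-concavity (see [4], [11]) in the form

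$$\mu(B)^r\le\theta\mu(B_1)^r+(1-\theta)\mu(B_0)^r,\qquad 0<\theta<1,$$

for closed convex sets with $B\supseteq\theta B_1+(1-\theta)B_0$, where $0^r=\infty$. Log-concave measures have this property for every $r<0$. It implies that $\operatorname{supp}\mu$ is convex. It also implies that $t\mapsto\mu(K_t)^r$ is convex whenever $t\mapsto K_t$ has closed values and convex graph.

Let $\varphi(\nu)$ and $\Psi(\nu)$ be the optimal value and the solution set of $(P)$ with $\nu$ in place of $\mu$. Put

$$w(x)=\mu(H(x)),\qquad G_n(x)=\sqrt n\,\big(\mu_n(H(x))-w(x)\big),$$
$$d(x,y)=\mu(H(x)\triangle H(y)),\qquad D(x,y)=|x-y|+d(x,y).$$

The *class* of $x\in S$ is $[x]=\{y\in S\mid d(x,y)=0\}$. The symbol $\operatorname{dist}$ refers to the Euclidean norm, and $e(A,B)=\sup_{x\in A}\operatorname{dist}(x,B)$. Since $H$ has closed graph, dominated convergence gives

$$x_k\to x\ \Longrightarrow\ \mu(H(x_k)\setminus H(x))\to0.\tag{8}$$

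In particular, $w$ is upper semicontinuous.

### 2.2 Regular levels

For open $V\subseteq\mathbb R^m$ let

$$v_V(q)=\inf\{g(x)\mid x\in X\cap\operatorname{cl}V,\ w(x)\ge q\},\qquad v=v_{\mathbb R^m}.$$

We call $p$ *regular* if $S\neq\emptyset$ and there are $\lambda_-,\lambda_+\in(0,\infty)$ such that, for every open $V$ meeting $S$,

$$v_V(p+u)=\varphi(\mu)+\lambda(u)+o(u)\qquad(u\to0).\tag{9}$$

Here $\lambda(u)=\lambda_+u$ for $u\ge0$ and $\lambda(u)=\lambda_-u$ for $u\le0$.

**Proposition 2.1**

1. *If $X$ is compact, then almost every $p$ with $v(p)<\infty$ is regular or satisfies $v'(p)=0$.*
2. *In the convex model, $X$ can be replaced by a compact convex subset for which $p$ is regular. This changes neither $S$ nor, almost surely for large $n$, $\Psi(\mu_n)$ and $\varphi(\mu_n)$.*

**Proof.** ad 1. Consider $v$ and the countably many $v_V$ for which $V$ is a ball with rational centre and radius. These functions are monotone. Hence, for almost every $p$, all those that are finite at $p$ are differentiable there. If such a ball meets $S$, then $v_V\ge v$ with equality at $p$, so $v_V'(p)=v'(p)$. Any open $V$ meeting $S$ contains such a ball $V'$ meeting $S$, and $v\le v_V\le v_{V'}$.

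ad 2. Take a closed ball $B\subseteq E$ with $\mu(B)>1-p$. We claim that

$$X_1=\{x\in X\mid g(x)\le\varphi(\mu)+1,\ H(x)\cap B\ne\emptyset\}$$

is bounded. Otherwise the closed convex set $\{(x,z)\mid x\in X,\ g(x)\le\varphi(\mu)+1,\ z\in H(x)\}$ has a recession direction $(u,0)$ with $u\neq0$. For $x\in S$ and $t\ge0$ we then have $x+tu\in X$ and $H(x+tu)\supseteq H(x)$. Moreover, $g$ is bounded above on this ray, hence nonincreasing. So the ray lies in $S$, contrary to (5).

Intersect $X$ with a closed ball containing $X_1$, $\hat x$ and $\check x$. Since $S\subseteq X_1$, this preserves $S$ and (4)–(7). On a segment from $S$ to $\hat x$ there is a point $x'$ with $w(x')>p$ and $g(x')\le\varphi(\mu)+1$. Almost surely for large $n$, this point is feasible for $\mu_n$ and $\mu_n(B)>1-p$. Then all feasible points of cost at most $\varphi(\mu)+1$ lie in $X_1$, so the empirical solutions are preserved too.

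The function $\tilde v(y)=v(y^{1/r})$ is convex and nonincreasing. By (6) it is finite near $y_0=p^r$, and by (7) both its one-sided derivatives at $y_0$ are negative. This proves (9) for $V=\mathbb R^m$. Now let $x\in S\cap V$, and move from $x$ towards a solution at level $y^{1/r}$, with $y$ near $y_0$. With $\tilde v_V(y)=v_V(y^{1/r})$, we obtain for small $\theta>0$

$$\tilde v(y_0+\theta(y-y_0))\le\tilde v_V(y_0+\theta(y-y_0))\le\tilde v(y_0)+\theta(\tilde v(y)-\tilde v(y_0)).$$

Letting first $\theta\downarrow0$ and then $y\to y_0$ from either side shows that $\tilde v_V$ and $\tilde v$ have the same one-sided derivatives at $y_0$. ■

For the rest of Section 2, $X$ is compact and $p$ is regular. Define

$$\beta(t)=\max\{w(x)\mid x\in X,\ g(x)\le t\},\qquad \rho(x)=\beta(g(x))-w(x)\ge0\quad(x\in X).$$

Thus $\rho(x)$ is the probability that could be gained at no extra cost.

**Lemma 2.2** *One has $\beta(\varphi(\mu)+t)=p+\lambda^{-1}(t)+o(t)$ as $t\to0$, and $w=p$, $\rho=0$ on $S$. If $x_k\in X$, $\limsup g(x_k)\le\varphi(\mu)$ and $\liminf w(x_k)\ge p$, then a subsequence converges in the metric $D$ to a point of $S$.*

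**Proof.** The first assertions follow from (9), because $\beta(t)\ge q$ is equivalent to $v(q)\le t$. A Euclidean cluster point $x$ of $(x_k)$ lies in $S$ by upper semicontinuity of $w$. Along the corresponding subsequence, (8) gives

$$0\le d(x_k,x)=2\mu(H(x_k)\setminus H(x))+w(x)-w(x_k)\to0.\qquad■$$

In particular, $D$ induces the Euclidean topology on $S$, and the classes are compact.

### 2.3 Scenario solutions

For a finite index set $I$, let $C_I=\{x\in X\mid\xi_i\in H(x)\ \forall i\in I\}$. If $C_I\neq\emptyset$ and $a\in\mathbb R^m$, let $y_a(I)$ be the minimizer of $g$ on $C_I$ that is nearest to $a$. It is a measurable function of the sample by the measurable maximum theorem. As in [6],

$$y_a(I)=y_a(I')\quad\text{for some }I'\subseteq I\text{ with }|I'|\le m.\tag{10}$$

Indeed, the points $x\in X$ at which $(g(x),|x-a|)$ is lexicographically smaller than at $y_a(I)$ form a convex set that misses $C_I$. By Helly's theorem this set already misses some $C_{I'}$ with $|I'|\le m$.

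The next proof combines the leave-one-out estimate of [6] with the sampling method used for packing numbers in [10].

**Lemma 2.3** *For $0<\varepsilon\le1$, every subset of $\{x\in X\mid\rho(x)\le\varepsilon\}$ contains a $6\varepsilon$-net for $d$ with at most $2(9/\varepsilon)^m$ points.*

**Proof.** Let $N=\lceil2m/\varepsilon\rceil$. For $x\in X$ put $y(x)=y_0(\{i\le N\mid\xi_i\in H(x)\})$ and $I^+=\{i\le N+1\mid\xi_i\in H(x)\}$. By (10), at most $m$ indices $i\in I^+$ satisfy $\xi_i\notin H(y_0(I^+\setminus\{i\}))$. Exchangeability therefore yields

$$\mathbb E\,\mu\big(H(x)\setminus H(y(x))\big)\le\frac m{N+1}\le\frac\varepsilon2.$$

Let $x_1,\dots,x_L$ satisfy $\rho(x_j)\le\varepsilon$ and have mutual $d$-distances greater than $6\varepsilon$. By Markov's inequality, there is a sample for which at least $L/2$ of these points satisfy $\mu(H(x_j)\setminus H(y(x_j)))\le\varepsilon$. Since $g(y(x_j))\le g(x_j)$, we also have $w(y(x_j))\le w(x_j)+\varepsilon$. For these points, therefore,

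$$d(x_j,y(x_j))=2\mu\big(H(x_j)\setminus H(y(x_j))\big)+w(y(x_j))-w(x_j)\le3\varepsilon,$$

so their images $y(x_j)$ are distinct. By (10),

$$L/2\le\sum_{k\le m}\binom Nk\le(eN/m)^m\le(9/\varepsilon)^m.$$

A maximal separated subset is the required net. ■

### 2.4 The limit process

Let $G$ be the centred Gaussian process on $S$ with covariance

$$\mathbb E\,G(x)G(y)=\mu(H(x)\cap H(y))-p^2=p(1-p)-d(x,y)/2.\tag{11}$$

Then $\mathbb E(G(x)-G(y))^2=d(x,y)$. By Lemma 2.3 and Dudley's entropy criterion [3], we may take $G$ to have $d$-continuous paths. Put

$$M=\max_SG,\qquad S^*=\operatorname*{argmax}_SG.$$

A continuous Gaussian process on a compact metric space whose increments between distinct points have positive variance has almost surely a unique maximizer ([13], Lemma 2.6). Applied to the space of classes, this shows that $S^*$ is almost surely a single class. Furthermore,

$$\mathbb P(S^*\subseteq O)>0\quad\text{for every open set }O\text{ containing a class }[x].\tag{12}$$

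To see this, regard (11) as a function of $y$. It belongs to the Cameron–Martin space, and hence to the support of the law of $G$ in $C(S)$ [3]. Its set of maximizers is $[x]$, so every function uniformly close to it has all its maximizers in $O$.

## 3 Limit Laws

Let $x_n$ be a measurably chosen element of least norm in $\Psi(\mu_n)$, whenever this set is nonempty. The following is our main result.

**Theorem 3.1** *Assume the convex model, or assume (1)–(3) with $X$ compact and $p$ regular.*

1. *The process $G$ and, for each $n$, a copy of $\mu_n$ can be realized on one probability space so that, in probability,*
$$e(\Psi(\mu_n),S^*)\to0,\qquad d(x_n,S^*)\to0,$$
$$\sqrt n\,(\varphi(\mu_n)-\varphi(\mu))\to\lambda(-M),\qquad\sqrt n\,\big(\mu(H(x_n))-p\big)\to-M.$$
2. *For almost every sample path, $\Psi(\mu_n)\ne\emptyset$ for large $n$, $e(\Psi(\mu_n),S)\to0$, and*
$$\liminf_{n\to\infty}e(\Psi(\mu_n),[x])=0\quad\text{for all }x\in S.$$

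By Proposition 2.1 it suffices to treat compact $X$ and regular $p$. For finite $A\subseteq\mathbb R^m$, let $Y_n$ be the set of all $y_a(I)$ with $a\in A$, $I\subseteq\{1,\dots,n\}$ and $C_I\neq\emptyset$. We need to control $G_n$ only on this random set.

**Lemma 3.2** *Let $A\subseteq\mathbb R^m$ and $F\subseteq S$ be finite.*

1. *There is $c=c(m)$ such that, almost surely, $\max_{Y_n}|G_n|\le c\sqrt{\log n}$ for large $n$.*
2. *For each $\gamma>0$ there is $\delta>0$, independent of $A$ and $F$, with the following property. For large $n$, with probability at least $1-\gamma$,*
$$|G_n(y)-G_n(x)|\le\gamma\quad\text{for all }y\in Y_n,\ x\in F\text{ with }\rho(y)\le n^{-1/4},\ d(x,y)\le\delta.$$

**Proof.** If $\mu(B\triangle B')\le\eta$, Bernstein's inequality gives

$$\sqrt n\,|(\mu_n-\mu)(B)-(\mu_n-\mu)(B')|\le\sqrt{2\eta u}+(u+2m)/\sqrt n\tag{13}$$

with probability at least $1-2e^{-u}$. Because of the term $2m$, this remains true if $B$ and $B'$ depend on $m$ prescribed sample points: condition on these points, and bound each of their summands by $2$. By (10), $Y_n$ is indexed by at most $|A|(n+1)^m$ pairs $(a,I)$ with $|I|\le m$.

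ad 1. Apply (13) with $B=H(y_a(I))$, $B'=\emptyset$ and $u=(m+2)\log n$, and use the Borel–Cantelli lemma.

ad 2. Let $N_j$ be the net from Lemma 2.3 for the set $\{\rho\le2^{-j}\}$. For $y$ in this set, let $\pi_jy$ be the first point of $N_j$ with $d(y,\pi_jy)\le6\cdot2^{-j}$. Define $J$ by $2^{-J-1}<n^{-1/4}\le2^{-J}$. The union bound used in 1. shows that, with probability tending to one,

$$|G_n(y)-G_n(\pi_Jy)|=O\big(n^{-1/8}\sqrt{\log n}\big)$$

uniformly over $y\in Y_n\cup F$ with $\rho(y)\le n^{-1/4}$.

Call a pair in $N_j\times(N_j\cup N_{j+1})$ a *$j$-link* if its $d$-distance is at most $13\cdot2^{-j}$. The number of $j$-links grows at most exponentially in $j$. Apply (13) with $u$ a large multiple of $j$. With probability at least $1-2^{1-k}$, the increment of $G_n$ along every $j$-link with $j\ge k\ge1$ is then at most $c'(\sqrt{j2^{-j}}+j/\sqrt n)$ in absolute value, where $c'=c'(m)$.

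Let $\delta=2^{-k}$, and let $x,y$ be as in the assertion. The pair $(\pi_kx,\pi_ky)$ is a $k$-link. For $k\le j<J$, the pairs $(\pi_jx,\pi_{j+1}x)$ and $(\pi_jy,\pi_{j+1}y)$ are $j$-links. Hence

$$|G_n(y)-G_n(x)|\le3c'\sum_{j\ge k}\sqrt{j2^{-j}}+3c'J^2/\sqrt n+O\big(n^{-1/8}\sqrt{\log n}\big).$$

Choose first $k$ and then $n$ large. ■

**Proof of Theorem 3.1.**

*Step 1: reduction to $Y_n$, and consistency.* Let $A$ consist of $0$ and a finite Euclidean $\gamma$-net of $X$. For $x\in\Psi(\mu_n)$ put $I=\{i\le n\mid\xi_i\in H(x)\}$. All points of $C_I$ are feasible for $\mu_n$. Thus $y_a(I)\in\Psi(\mu_n)$ and $|y_a(I)-a|\le|x-a|$. Writing $\Psi_n=\Psi(\mu_n)\cap Y_n$, we get

$$x_n\in\Psi_n,\qquad e(\Psi(\mu_n),\Psi_n)\le2\gamma.\tag{14}$$

By (9) there are points of $X$ with $w>p$ whose cost is arbitrarily close to $\varphi(\mu)$. So almost surely $\Psi(\mu_n)\ne\emptyset$ for large $n$, and $\limsup\varphi(\mu_n)\le\varphi(\mu)$. Lemma 3.2 gives $w\ge p-o(1)$ on $\Psi_n$. By Lemma 2.2,

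$$\max_{y\in\Psi_n}D(y,S)\to0\quad\text{almost surely.}\tag{15}$$

Since $\gamma$ is arbitrary, $e(\Psi(\mu_n),S)\to0$ and $\varphi(\mu_n)\to\varphi(\mu)$ almost surely.

*Step 2: a lower bound.* Put $b_n=\sqrt n\,(p-\beta(\varphi(\mu_n)))$. We show that

$$\mathbb P(b_n<G_n(x)-\gamma)\to0\quad\text{for each }x\in S\text{ and }\gamma>0.\tag{16}$$

Fix $u\in\mathbb R$. Applying (9) to balls that shrink slowly to $x$, we find deterministic points $x_n^u\to x$ in $X$ with

$$w(x_n^u)\ge p+u/\sqrt n,\qquad g(x_n^u)=\varphi(\mu)+(\lambda(u)+o(1))/\sqrt n.$$

By Lemma 2.2, $d(x_n^u,x)\to0$. Hence $G_n(x_n^u)-G_n(x)\to0$ in mean square. Outside an event of vanishing probability, the inequality $G_n(x)\ge-u+\gamma/3$ therefore makes $x_n^u$ feasible for $\mu_n$. Then $\varphi(\mu_n)\le g(x_n^u)$, and Lemma 2.2 gives $b_n\ge-u-o(1)$. Now let $u$ run through a finite grid of mesh $\gamma/3$ in a large interval. Since $G_n(x)$ is tight, (16) follows.

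*Step 3: an upper bound.* Every $y\in\Psi_n$ is feasible for $\mu_n$ and has cost $\varphi(\mu_n)$. Hence

$$b_n+\sqrt n\,\rho(y)=\sqrt n\,(p-w(y))\le G_n(y).\tag{17}$$

By (16) and Lemma 3.2, it follows that $\rho\le n^{-1/4}$ on $\Psi_n$ with probability tending to one.

Given $\gamma$, take $\delta\le\gamma$ from Lemma 3.2. Choose a finite $\delta/2$-net $F$ of $(S,D)$ so fine that $\mathbb P(\max_FG<M-\gamma)\le\gamma$. By the multivariate central limit theorem and Skorokhod's representation, the sample can be coupled with $G$ so that $\max_F|G_n-G|\le\gamma$ with probability tending to one.

Combine (15)–(17) with Lemma 3.2. For large $n$, with probability at least $1-3\gamma$, the set $\Psi_n$ is nonempty and every $y\in\Psi_n$ admits $x\in F$ with $D(x,y)\le\gamma$ and

$$M-3\gamma\le b_n\le\sqrt n\,(p-w(y))\le G(x)+2\gamma\le M+2\gamma.\tag{18}$$

In particular $G(x)\ge M-5\gamma$.

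*Step 4: conclusion.* Let $\gamma=\gamma_n$ tend to zero slowly, and join the couplings by making the samples conditionally independent given $G$. By compactness and continuity,

$$\sup\{D(x,S^*)\mid x\in S,\ G(x)\ge M-5\gamma\}\to0\qquad(\gamma\to0).$$

So (14) and (18) give all limits in 1. except the one for $\varphi(\mu_n)$. They also give $b_n\to M$, and the remaining limit follows from the expansion of $\beta$ in Lemma 2.2.

For 2., let $O$ be an open set containing a class. The event that $\emptyset\ne\Psi(\mu_n)\subseteq O$ for infinitely many $n$ has probability at least

$$\limsup_n\mathbb P(\emptyset\ne\Psi(\mu_n)\subseteq O)\ge\mathbb P(S^*\subseteq O)>0,$$

by 1. and (12). It is invariant under finite permutations of the sample, so the Hewitt–Savage law gives it probability one. Apply this to the $1/j$-neighbourhoods of $[x']$, with $x'$ in a countable dense subset of $S$. This covers every $x\in S$, because $d$ is continuous on $S\times S$ and hence $e([x'],[x])\to0$ as $x'\to x$. ■

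**Corollary 3.3** *Under the assumptions of Theorem 3.1, the following alternative holds.*

1. *If $S$ is a single class, then $\sqrt n\,(\mu(H(x_n))-p)$ converges in law to $\mathcal N(0,p(1-p))$.*
2. *Otherwise its limit law has negative mean, and almost surely no sequence $x_n'\in\Psi(\mu_n)$ converges.*

**Proof.** In the first case $M=G(x)$ for any $x\in S$. In the second, take $x,y\in S$ with $d(x,y)>0$. Then

$$\mathbb EM\ge\mathbb E\max\{G(x),G(y)\}=\sqrt{d(x,y)/(2\pi)}>0.$$

By Theorem 3.1, a limit of $x_n'$ would lie in both $[x]$ and $[y]$, which are disjoint. ■

## 4 Stationarity and the Arcsine Law

In the convex model the limit law has a rigid form. Let $\kappa_x$ denote the restriction of $\mu$ to $H(x)$.

**Theorem 4.1** *Assume the convex model.*

1. *There is an affine map $\tau:\mathbb R^m\to E$ such that, for all $x,y\in S$, the measure $\kappa_y$ is the translate of $\kappa_x$ by $\tau(y)-\tau(x)$. The classes are the fibres of $\tau$ in $S$. Moreover, $G=Z\circ\tau$, where $Z$ is a Gaussian field on the convex set $T=\tau(S)$ whose covariance depends only on differences.*
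2. *The sets $\tau(\Psi(\mu_n))$ converge in law, in the Hausdorff metric, to $\{t^*\}$, where $t^*=\operatorname{argmax}Z$. The law of $t^*$ has support $T$, and it has no atoms unless $T$ is a point.*
3. *Let $T$ be a nondegenerate segment, identified affinely with $[0,1]$, and let $(1-r)(1-p)\le1/4$. Then, for all Borel sets $B\subseteq[0,1]$,*
$$\Big|\,\mathbb P(t^*\in B)-\int_B\frac{dt}{\pi\sqrt{t(1-t)}}\,\Big|\le(1-r)(1-p).$$

For log-concave $\mu$ and $p>3/4$, letting $r\uparrow0$ gives the bound $1-p$. At high probability levels, the sample thus favours the ends of an optimal segment, according to an almost universal law.

For measures with a density on $\mathbb R^s$, the translation property is an instance of Dubuc's equality theorem [8]. See [2] for the analogous statement about volumes. We give a direct proof that works in Banach spaces.

**Lemma 4.2** *Let $\mu$ be $r$-concave. Let $t\mapsto K_t$, $t\in[0,1]$, have closed values, convex graph and constant measure $\mu(K_t)=a>0$. For each $\ell\in E^*$ there is a number $\sigma(\ell)$ such that the image of $\mu|_{K_t}$ under $\ell$ is that of $\mu|_{K_0}$, shifted by $t\sigma(\ell)$.*

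**Proof.** For $0<u<a$ let $q_t(u)=\min\{c\mid\mu(K_t\cap\{\ell\le c\})\ge u\}$. The function $Q(t,y)=q_t(y^{1/r})$ on $[0,1]\times(a^r,\infty)$ is convex, since its epigraph is described by $\mu(K_t\cap\{\ell\le c\})^r\le y$. In particular, $q_t$ is continuous. The quantile of $-\ell$ at level $a-u$ therefore equals $-q_t(u)$, and it is convex in $t$ as well. Hence $Q$ is affine in $t$:

$$Q(t,y)=\psi(y)+(t-\tfrac12)\,b(y),\qquad\psi\text{ convex}.$$

For $y<y'$, apply midpoint convexity to the points $(0,y),(1,y')$ and to the points $(1,y),(0,y')$. This gives

$$|b(y')-b(y)|\le2\psi(y)+2\psi(y')-4\psi\big(\tfrac{y+y'}2\big)\le(y'-y)\big(\psi'_+(y')-\psi'_+(y)\big).$$

Summing over ever finer partitions of an interval shows that $b$ is constant. ■

**Proof of Theorem 4.1.**

ad 1. The set $S$ is convex, and $w=p$ on it. So Lemma 4.2 applies to $K_t=H(x^t)$, where $x^t=(1-t)x+ty$ and $x,y\in S$.

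Let $\pi=(\ell_1,\dots,\ell_k)$ with $\ell_i\in E^*$, and let $0<\varepsilon<p/2$. The sets $K_t\cap\{|\ell_1-t\sigma(\ell_1)|\le L\}$ again have convex graph and constant measure, which is close to $p$ for large $L$. Apply the lemma to this smaller family and $\ell_2$, truncate again, and continue. We arrive at a family $K_t'\subseteq K_t$ with convex graph and constant measure at least $p-\varepsilon$, on which $\pi$ is bounded.

For this family, the shift of any linear combination of the $\ell_i$ is the difference of its conditional means on $K_1'$ and $K_0'$. It is therefore linear in the coefficients. By the Cramér–Wold theorem, the images of $\mu|_{K_0'}$ and $\mu|_{K_1'}$ under $\pi$ are translates. As $\varepsilon\to0$, the translation vectors stay bounded by tightness. Hence the images of $\kappa_x$ and $\kappa_y$ are translates too, necessarily by the vector $(\sigma(\ell_i))_i$.

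Choose a compact set $C\subseteq E$ with $\kappa_x(C),\kappa_y(C)>p/2$. Then $\pi(C)$ meets $\pi(C)+(\sigma(\ell_i))_i$, so $(\sigma(\ell_i))_i\in\pi(C-C)$. By the finite intersection property, some $z\in C-C$ satisfies $\ell(z)=\sigma(\ell)$ for all $\ell\in E^*$. Finite-dimensional images determine a measure on $E$, so $\kappa_y$ is the translate of $\kappa_x$ by $z$.

Translation vectors of nonzero finite measures are unique. Fixing a base point in $S$ therefore defines $\tau$ on $S$. It is affine by Lemma 4.2, and we extend it affinely to $\mathbb R^m$. Finally, $d(x,y)$ is the total variation norm of $\kappa_x-\kappa_y$. It thus depends only on $\tau(y)-\tau(x)$, and it vanishes exactly when this vector does. Now use (11).

ad 2. Convergence and full support follow from Theorem 3.1 and (12). Suppose that $\tau(x)\ne\tau(y)$, and put $R(t)=\mu(K_0\cap K_t)$. This function is continuous, with $R(0)=p>R(t)$ for $t>0$. By 1., $\mu(K_t\cap K_u)=R(|t-u|)$.

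For each $z$, the set $\{t\mid z\in K_t\}$ is an interval. Hence $R$ is nonincreasing, and

$$R(u)-2R(u+h)+R(u+2h)=\mu\big((K_h\cap K_{h+u})\setminus(K_0\cup K_{2h+u})\big)\ge0.$$

So $R$ is convex. The function $R^r$ is convex as well, since $t\mapsto K_0\cap K_t$ has convex graph. The first fact shows that $a:=-R'(0+)$ is positive, and the second that it is finite.

It follows that $(G(x^{\delta t})-G(x))/\sqrt{2a\delta}$ converges to a standard Brownian motion $W(t)$ as $\delta\downarrow0$, in finite-dimensional distributions. Therefore, for every $N$,

$$\mathbb P(t^*=\tau(x))\le\mathbb P(W(1)\le0,\dots,W(N)\le0).$$

The right-hand side tends to zero as $N\to\infty$.

ad 3. Choose $x,y$ so that $\tau(x),\tau(y)$ are the endpoints of $T$, and put $\varepsilon=(1-r)(1-p)$. We have $R\ge2p-1\ge1/2$. Convexity of $R^r$ gives

$$|r|\,p^{r-1}a\le R(1)^r-p^r\le|r|\,(2p-1)^{r-1}(1-p),$$

so $a\le(1-p)e^{2\varepsilon}\le2(1-p)$. Convexity of $R$ and of $R^r$ gives, for right derivatives and $t<u$,

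$$|R'(t)|\ge|R'(u)|\ge|R'(t)|\,(R(u)/R(t))^{1-r}\ge|R'(t)|-2(1-r)a^2(u-t).$$

Thus $R'$ is Lipschitz, with $0\le R''\le4\varepsilon a$ almost everywhere.

Divide $[0,1]$ into intervals $I_i$ of length $h$. The increments of $Z$ over these intervals have covariances

$$2ah\,\delta_{ij}-\int_{I_i}\int_{I_j}R''(|t-u|)\,du\,dt.$$

After division by $2ah$, this matrix has the form $\mathrm{Id}-\Lambda$ with $|\Lambda_{ij}|\le2\varepsilon h$. The eigenvalues $\eta_i$ of $\Lambda$ therefore satisfy $\sum\eta_i^2\le4\varepsilon^2\le1/4$. The relative entropy of $\mathcal N(0,\mathrm{Id}-\Lambda)$ with respect to $\mathcal N(0,\mathrm{Id})$ is

$$\tfrac12\sum\big(-\eta_i-\log(1-\eta_i)\big)\le\tfrac12\sum\eta_i^2\le2\varepsilon^2.$$

By Pinsker's inequality, the laws of $(Z-Z(0))/\sqrt{2a}$ and $W$ differ by at most $\varepsilon$ on events determined by a dyadic grid. These events form an algebra that generates the Borel sets of $C[0,1]$, so the bound holds for all Borel events. By Lévy's theorem, the maximizer of $W$ on $[0,1]$ has the arcsine law. ■

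**Corollary 4.3** *In the convex model with a Gaussian measure, $S$ is a single class. Hence $\sqrt n\,(\mu(H(x_n))-p)$ converges in law to $\mathcal N(0,p(1-p))$.*

**Proof.** Suppose that $z=\tau(y)-\tau(x)\ne0$ for some $x,y\in S$. Then $\mu$ and its translate by $z$ coincide on $H(y)\cap(H(x)+z)$, a set of measure $p$. By the Cameron–Martin theorem, the translate is either singular to $\mu$ or has a nondegenerate lognormal density with respect to $\mu$. Both cases give a contradiction. ■

## 5 Qualitative Stability

So far we have located the empirical solutions up to equivalence. We now ask when they fill out a whole class. Following [1] and [11], a function is called *weakly analytic* if it is constant on every line that contains a nondegenerate segment on which it is constant.

In this section we consider the convex model with $E=\mathbb R^s$. The function $g$ is weakly analytic. The set $X$ is described by finitely many inequalities $\alpha_j\le0$, with finite, convex, weakly analytic $\alpha_j$. Further, $H(x)=\{z\mid f_i(x,z)\le0\ \forall i\}$ with finitely many real-valued $f_i$, and one of the following holds:

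- **(A)** $f_i(x,z)=z_i-h_i(x)$, with $h_i$ concave and weakly analytic.
- **(B)** The $f_i$ are convex and weakly analytic in $(x,z)$, and $H(x)$ is bounded for $x\in S$.

Finally, we assume the nondegeneracy condition

$$\text{for each }x\in S\text{ there is }z\in\operatorname{supp}\mu\text{ with }f_i(x,z)<0\text{ for all }i.\tag{19}$$

Case (A) is problem $(P')$ of [11]. In that case (19) holds whenever the components of $\xi$ have no atoms.

Probability measures are compared by the discrepancy $\sup_B|\nu(B)-\mu(B)|$, where $B$ ranges over the safe sets $H(x)$, $x\in X$, and the cells $z+\mathbb R^s_-$. By [11], Theorem 3.1, the mapping $\Psi$ is then upper semicontinuous at $\mu$ and has nonempty values near $\mu$.

**Theorem 5.1** *Under the assumptions of this section:*

1. *$\Psi(\mu_n)$ converges in law to $S^*$ in the Hausdorff metric.*
2. *The following are equivalent:*
   - *(a) $S$ is a single class.*
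   - *(b) The restriction of $\Psi$ to measures concentrated on $\operatorname{supp}\mu$ is lower semicontinuous at $\mu$.*
   - *(c) Almost surely, $\Psi(\mu_n)\to S$ in the Hausdorff metric.*
   - *(d) With positive probability, some sequence $x_n'\in\Psi(\mu_n)$ converges.*
3. *$\Psi$ is lower semicontinuous at $\mu$ under arbitrary perturbations if and only if $H$ is constant on $S$.*

The strict convexity condition in [11], Theorem 3.6, forces $h$ to be constant on $S$, because $w=p$ on $S$. Statement 3 replaces it by a necessary and sufficient condition.

**Lemma 5.2** *Let $\Sigma\supseteq\operatorname{supp}\mu$ be closed and convex. Let $\nu_k(\Sigma)=1$, $x_k\in\Psi(\nu_k)$ and $x_k\to\bar x\in S$. Put*

$$K=\operatorname{cl}\{z\in\Sigma\mid f_i(\bar x,z)<0\ \forall i\}.$$

*Let $S'\subseteq S$ be compact and convex, with $\bar x\in S'$ and $K\subseteq H(x)$ for all $x\in S'$. Then $e(S',\Psi(\nu_k))\to0$.*

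**Proof.** Take $z^0$ from (19) for $\bar x$, and fix $\theta\in(0,1)$. Write $\bar x=(1-\theta)x_k+\theta\tilde x_k$, so that $\tilde x_k\to\bar x$. For large $k$ and all $z\in\Sigma\cap H(x_k)$, convexity gives

$$f_i(\bar x,(1-\theta)z+\theta z^0)\le\theta f_i(\tilde x_k,z^0)<0.$$

Hence

$$\Sigma\cap H(x_k)\subseteq(K-\theta z^0)/(1-\theta)\quad\text{for large }k.\tag{20}$$

Let $x'$ be a relative interior point of $S'$, and put $u=x'-\bar x$. We claim that $x_k+u\in\Psi(\nu_k)$ for large $k$. We use two facts. A convex function that attains its maximum over $S'$ at $x'$ is constant on $S'$. A finite convex function that is constant on a line is constant on every parallel line ([17], Cor. 8.6.1).

By weak analyticity, $g$ and every $\alpha_j$ with $\alpha_j(x')=0$ are therefore invariant under translation by $u$. The other $\alpha_j$ are negative near $x'$. So $g(x_k+u)=g(x_k)$, and $x_k+u\in X$ for large $k$.

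Now fix $i$ and consider $\sup_Kf_i(x',\cdot)\le0$. Suppose first that this supremum is zero. In case (A), $h_i$ is then constant on $S'$. In case (B), the supremum is attained at some $z\in K$, and $f_i(\cdot,z)$ is constant on $S'$. In both cases $f_i(x_k+u,\cdot)=f_i(x_k,\cdot)$.

If the supremum is negative, then (20) with small $\theta$ shows that $f_i(x_k+u,\cdot)<0$ on $\Sigma\cap H(x_k)$ for large $k$. Here we use linearity in $z$ in case (A), and compactness of $K$ in case (B).

Thus $\Sigma\cap H(x_k)\subseteq H(x_k+u)$, which proves the claim. Since $x_k+u\to x'$, and such points $x'$ are dense in the compact set $S'$, the assertion follows. ■

**Proof of Theorem 5.1.** Lemma 5.2 applies with $\Sigma=\operatorname{supp}\mu$ and $S'=[\bar x]$. Indeed, $[\bar x]$ is convex by Theorem 4.1, and for $x\in[\bar x]$ we have

$$K\subseteq\operatorname{supp}\kappa_{\bar x}=\operatorname{supp}\kappa_x\subseteq H(x).$$

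If $H$ is constant on $S$, the lemma also applies with $\Sigma=\mathbb R^s$ and $S'=S$.

ad 1. Use the realization from Theorem 3.1. Every subsequence has a further one along which, almost surely, $\Psi(\mu_n)$ is eventually nonempty and $e(\Psi(\mu_n),S^*)\to0$. Along it, $x_n$ is bounded and all its cluster points have class $S^*$. So Lemma 5.2 gives $e(S^*,\Psi(\mu_n))\to0$ as well.

ad 2. and 3. Upper semicontinuity and Lemma 5.2 prove (a)⇒(b) and the sufficiency in 3. Theorem 3.1 and Lemma 5.2 prove (a)⇒(c). The implication (c)⇒(d) is immediate, and (d)⇒(a) follows from Corollary 3.3.

It remains to prove (b)⇒(a) and the necessity in 3. Let $x,x'\in S$ and $z\in H(x)\setminus H(x')$. If (a) fails, we can choose such points with $z\in\operatorname{supp}\mu$. The measures $\nu_\varepsilon=(1-\varepsilon)\mu+\varepsilon\delta_z$ tend to $\mu$ as $\varepsilon\downarrow0$. The point $x$ is feasible for them, so $\varphi(\nu_\varepsilon)\le\varphi(\mu)$.

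For all $y$ in some neighbourhood $U$ of $x'$ we have $z\notin H(y)$. If such a $y$ is feasible for $\nu_\varepsilon$, then $w(y)\ge p/(1-\varepsilon)>p$. So $y$ is feasible for $\mu$ but does not lie in $S$, and hence $g(y)>\varphi(\mu)$. Thus $\Psi(\nu_\varepsilon)\cap U=\emptyset$ for all $\varepsilon\in(0,1)$. ■

## 6 Examples

**Example 6.1** Consider Example 4.5 of [11] at an arbitrary level $p$. Here $\mu$ is uniform on the triangle with vertices $(1,0),(0,1),(1,1)$, and $X=[0,1]^2$, $g(x)=x_1+x_2$, $H(x)=x+\mathbb R^2_-$. On $X$ we have $w(x)=(x_1+x_2-1)_+^2$.

The set $S$ is the segment from $(\sqrt p,1)$ to $(1,\sqrt p)$, and each of its points is a class. So sampling does collapse the solution set, in law, to a random point. Almost surely, every sequence of empirical solutions clusters at every point of the segment. For $p>3/4$, the limit law is within $1-p$ of the arcsine law.

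**Example 6.2** Let $\mu$ be uniform on $[0,1]$, and let $X=[0,1]^2$, $H(x)=\{z\mid x_1\le z\le x_2\}$, $g(x)=x_2-x_1$ and $p\ge1/2$. The function $R(t)=p-(1-p)t$ from the proof of Theorem 4.1 is affine. Hence $Z-Z(0)$ is a multiple of Brownian motion, and the limit is exactly the arcsine law.

**Example 6.3** The criteria in statements 2 and 3 of Theorem 5.1 differ. Let $\mu$ be uniform on $[0,1]^2$, and let $X=[0,2]^2$, $g(x)=x_2$ and $H(x)=x+\mathbb R^2_-$. Then $S=[1,2]\times\{p\}$ is a single class on which $H$ is not constant. The empirical solution sets converge to $S$ almost surely, although $\Psi$ is not lower semicontinuous at $\mu$.

**Example 6.4** Theorem 3.1 cannot be derived from the size of the discrepancy. Let $\mu$ be a centred Gaussian measure with full support on a separable Hilbert space $E$ with closed unit ball $B$. Let $K$ be the centred closed ball of measure $p$.

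Let $P_1,P_2,\dots$ list, each infinitely often, the sets $K\cap(\operatorname{conv}F+\varepsilon B)$. Here $\varepsilon>0$ is rational, and $F$ is a nonempty finite subset of a fixed countable dense subset of $K$. Put $P_0=K$. Choose distinct points $y_0,y_1,\dots$ on the unit circle with $y_k\to y_0$, and let $\Gamma$ be the closed convex hull of $\bigcup_k\{y_k\}\times P_k$. On $X=\mathbb R^2\times\mathbb R$ define

$$g(y,t)=t+|y-ty_0|,\qquad H(y,t)=\{z\mid(y,z)\in t\Gamma\}\quad\text{for }\tfrac12\le t\le2,$$

and $H(y,t)=\emptyset$ for other $t$. For $\frac12\le t\le2$ we have $H(y,t)\subseteq tK$, with equality when $y=ty_0$. So (1)–(7) hold with $S=\{(y_0,1)\}$, and Corollary 4.3 applies.

For $k\ge1$ we have $H(y_k,1)=P_k$, because $\sup_{j\ne k}\langle y_j,y_k\rangle<1$. Let $P$ be the convex hull of the sample points that lie in $K$. Approximating $P$ from outside by the sets $P_k$ gives, for every neighbourhood $V$ of the solution,

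$$\sup_{x\in V}|(\mu_n-\mu)(H(x))|\ge\max\big\{\mu_n(K)-\mu(P),\ \mu(K)-\mu_n(K)\big\}\ge\tfrac12\,\mu(K\setminus P).$$

If $\dim E=\infty$, the right-hand side equals $p/2$ for every $n$. If $E=\mathbb R^s$, its expectation is at least $c\,n^{-2/(s+1)}$ for large $n$. Indeed, $K$ contains of order $n^{(s-1)/(s+1)}$ disjoint caps of measure $1/n$, and each contains no sample point with probability at least $1/4$. For $s\ge4$ this decay is slower than the rate $n^{-1/2}$ in Theorem 3.1.
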